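\documentclass[pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Threshold Achieving Matrices in Compressed Sensing:\\
An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A signal with a fraction $\rho_0$ of non-zero components can be recovered by
belief propagation at any measurement rate above $\rho_0$, provided that the
measurement matrix is seeded. This is the main result of Krzakala, M\'ezard,
Sausset, Sun and Zdeborov\'a. The existing proofs study the density evolution
through a potential function. We replace that analysis by a short induction
on the blocks of the matrix, which rests on the divergence of the harmonic
series. The induction uses no monotonicity, so it also applies when the
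algorithm runs with a Gauss-Bernoulli model that does not match the signal.
For noisy measurements, a conservation law shows that the same matrices
approach the error of Bayes-optimal inference.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background on seeded compressed sensing}

In compressed sensing one estimates a signal $\mathbf s\in\mathbb R^N$ from
$M=\alpha N$ measurements
\begin{equation}
\mathbf y=\mathbf F\mathbf s+\boldsymbol\xi ,
\end{equation}
where the noise has iid Gaussian components of known variance $\Delta\ge0$.
The components of the signal are iid with a law $P_0$ of finite variance, and
are non-zero with probability $\rho_0\in(0,1)$. If the non-zero values have a
density, exact reconstruction requires $\alpha\ge\rho_0$ even when the support
is known.

With iid matrix entries, belief propagation (BP) in general needs a rate well
above $\rho_0$. Krzakala, M\'ezard, Sausset, Sun and Zdeborov\'a
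\cite{KMSSZ,PRX} found that this gap closes for suitable block matrices, which
they called seeding matrices. One block of the signal is reconstructed first,
and the others follow. They also gave evidence that seeding works with a
mismatching signal model, and that in the presence of noise it reaches the
error of optimal inference.

\subsection{Our main results}
\label{sec:results}

We prove these three assertions with one family of matrices. The precise
theorem is stated in Sec.~\ref{sec:statement}, once the algorithm and its
density evolution have been recalled.

\begin{itemize}
\item \textbf{Exact reconstruction for every $\alpha>\rho_0$.} The whole
proof, including stability to noise, consists of the two short lemmas of
Sec.~\ref{sec:noiseless}.

\item \textbf{Mismatching signal model.} In Sec.~\ref{sec:mismatch} the same
induction is applied to BP with a centered Gauss-Bernoulli model, under a mild
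condition on the very small components of the signal. Only the scalar
estimates change. They are given in Appendix~\ref{app:GB} and are needed for
this extension alone.

\item \textbf{Optimal error with noise.} In Sec.~\ref{sec:noisy} we show that
the fixed point of the density evolution obeys a discrete form of Hamilton's
equations. Comparing the energy at two blocks gives the result.

\item \textbf{What is taken from the literature.} Like all earlier proofs, we
use the theorem that density evolution describes the algorithm as
$N\to\infty$. It is stated in Appendix~\ref{app:SE}. It holds whether or not a
matrix is seeded, and says nothing about where the iteration goes.
Sec.~\ref{sec:noisy} also uses the smoothness of the scalar minimum
mean-squared error.
\end{itemize}

The matrices depend on the rate $\alpha$ and on one integer $w\ge2$. Put
\begin{equation}
\theta=1-\frac1w,\qquad L=\lceil w^{3/2}\rceil,\qquad
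\beta=\frac{\alpha L}{L+w-1}.
\end{equation}
The signal is cut into $L$ blocks of $n=N/L$ components. There are $L$ blocks
of measurements, the $q$-th of size $\alpha_qn$ up to rounding, where
$\alpha_q=\beta$ for $q<L$ and $\alpha_L=w\beta$. The total rate is $\alpha$,
and $\beta\to\alpha$ as $w\to\infty$. The entries of $\mathbf F$ are
independent centered Gaussians. Between measurement block $q$ and signal block
$p$ their variance is $J_{qp}/n$, with
\begin{equation}
J_{qp}=\frac{\theta^{\,q-p}}{w}\quad(p\le q),\qquad\qquad
J_{qp}=0\quad(p>q).
\label{J}
\end{equation}
Summing the geometric series gives
\begin{equation}
\sum_pJ_{qp}\le1,\qquad \sum_q\alpha_qJ_{qp}=\beta .
\label{sums}
\end{equation}
In particular no measurement has more power than it would have with a
homogeneous matrix of variance $1/N$. The role of the seed is played by the
first measurements, which involve only a few blocks of the signal.

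\subsection{Related works}

\begin{itemize}
\item Seeding is a form of spatial coupling, a technique from coding theory
brought to compressed sensing in \cite{KP}. The first proof that it reaches
the information-theoretic limit is due to Donoho, Javanmard and Montanari
\cite{DJM}. They assume that $P_0$ is known, pass to a continuum limit of the
density evolution, and perturb a free energy functional.

\item The simplest earlier proof we know is that of Yedla, Jian, Nguyen and
Pfister \cite{YJNP}, as applied by Pascual Cobo, Hsieh and Venkataramanan
\cite{CHV}; see also \cite{KRU}. One shows that the error profile is unimodal,
dominates it by a modified recursion, translates a fixed point to the origin,
and expands a potential of the whole chain under a shift. This bounds the
error by the minimizer of a scalar potential, which must then be studied at
vanishing noise. None of these steps occurs in Sec.~\ref{sec:noiseless}. On
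the other hand, \cite{YJNP,KRU} treat general coupled recursions, whereas we
use the particular form of this one and our freedom to choose $J$.

\item Inductions along the chain are known in communication problems. Schlegel
and Truhachev \cite{ST} used one to show that a coupled noiseless
multiple-access system with binary symbols supports an arbitrarily large load.
Hsieh, Rush and Venkataramanan \cite{HRV} used one, with a harmonic sum at the
decoding front, for sparse regression codes in a limit where each block is
either decoded or not. These works are the closest to
Lemma~\ref{lem:chain}. A real-valued block is never decoded in one step. What
we add is that the harmonic sum only has to bring the block to a high
signal-to-noise ratio. After that, a single term of the sum gives a
contraction as soon as $\beta>\rho_0$. The scalar fact behind this
contraction, Lemma~\ref{lem:mmse}, is known from the theory of the MMSE
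dimension \cite{WV}, which is also used in \cite{DJM}.

\item The picture of a coupled fixed point as a mechanical trajectory comes
from continuum approximations \cite{TTK,HMU}. The geometric weights (\ref{J})
let us use it directly on the discrete system. For the mismatching model we
know of no earlier proof.
\end{itemize}

\section{Belief propagation and its asymptotic analysis}

\subsection{The message passing algorithm}

The algorithm uses a signal model $P$, which may differ from $P_0$. Let
$f_a(u,R)$ and $f_c(u,R)$ be the mean and the variance of the probability
measure proportional to $e^{-(x-R)^2/2u}P(\mathrm dx)$. Differentiation gives
$f_c=u\,\partial_Rf_a$. We write $p$ for the block of the component $i$, and
$q$ for the block of the measurement $\mu$. In its TAP form \cite{KMSSZ}, also
called approximate message passing, BP reads
\begin{equation}
\begin{aligned}
\tilde V_q^t&=\sum_pJ_{qp}\,\frac1n\sum_{i\in p}v_i^t, &
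\omega_\mu^t&=\sum_iF_{\mu i}a_i^t
 -\tilde V_q^t\,\frac{y_\mu-\omega_\mu^{t-1}}{\Delta+\tilde V_q^{t-1}},\\
\frac1{u_p^t}&=\sum_q\frac{\alpha_qJ_{qp}}{\Delta+\tilde V_q^t}, &
R_i^t&=a_i^t+u_p^t\sum_\mu F_{\mu i}\,
 \frac{y_\mu-\omega_\mu^t}{\Delta+\tilde V_q^t},\\
a_i^{t+1}&=f_a(u_p^t,R_i^t), & v_i^{t+1}&=f_c(u_p^t,R_i^t).
\end{aligned}
\label{BP}
\end{equation}
Initially $a_i^0$ and $v_i^0$ are the mean and the variance of $P$, and the
second term of $\omega_\mu^0$ is omitted. The estimate of the signal is
$\mathbf a^t$.

\subsection{Density evolution for block matrices}

Let $s\sim P_0$ and $z\sim\mathcal N(0,1)$ be independent, and define
\begin{equation}
\cE(u,\tau)=\E\,[f_a(u,s+\tau z)-s]^2,\qquad
\cV(u,\tau)=\E\,f_c(u,s+\tau z).
\end{equation}
Density evolution follows the mean-squared error $E_p^t$ and the average
variance $V_p^t$ in each block:
\begin{align}
m_p^t&=\sum_q\frac{\alpha_qJ_{qp}}{\Delta+\sum_lJ_{ql}V_l^t},\label{m}\\
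(\tau_p^t)^2&=\frac1{(m_p^t)^2}\sum_q\alpha_qJ_{qp}\,
\frac{\Delta+\sum_lJ_{ql}E_l^t}{(\Delta+\sum_lJ_{ql}V_l^t)^2},\label{tau}\\
E_p^{t+1}&=\cE(1/m_p^t,\tau_p^t),\qquad
V_p^{t+1}=\cV(1/m_p^t,\tau_p^t).\label{EV}
\end{align}
It starts from $E_p^0=\E(s-a^0)^2$ and $V_p^0=v^0$. In the cases considered
here, all these numbers are positive and finite. For each $t$, almost surely,
\begin{equation}
\lim_{N\to\infty}\frac1N\|\mathbf a^t-\mathbf s\|^2=\frac1L\sum_pE_p^t .
\label{SE}
\end{equation}
Eq.~(\ref{SE}) holds under the usual Lipschitz condition on $f_a$, namely that
$f_c$ is bounded in $R$, locally uniformly in $u$ (Appendix~\ref{app:SE}).
Gauss-Bernoulli models, finite Gaussian mixtures and models of bounded support
all satisfy it. The theorem below does not need this condition.

In the Bayes-optimal case $P=P_0$, the equality $E^t=V^t$ gives
$(\tau_p^t)^2=1/m_p^t$. Then $f_a$ and $f_c$ are the true posterior mean and
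variance, so by induction
\begin{equation}
E_p^{t+1}=V_p^{t+1}=\mmse(m_p^t).
\label{Bayes}
\end{equation}
Here $\mmse(m)$ is the least mean-squared error of an estimator of $s$ from
$s+z/\sqrt m$. It is positive, non-increasing and at most
$\operatorname{var}s$.

\subsection{Statement of the theorem}
\label{sec:statement}

For $\Delta>0$ and $0\le x\le\operatorname{var}s$, let
\begin{equation}
U_\alpha(x)=\alpha\log(\Delta+x)+\Psi\Big(\frac\alpha{\Delta+x}\Big)
-\frac{\alpha x}{\Delta+x},\qquad
\Psi(m)=\int_0^m\mmse(m')\,\mathrm dm' ,
\end{equation}
and let $E_*$ be the largest global minimizer of $U_\alpha$. Up to an additive
constant, $-U_\alpha/2$ is the Bayes-optimal replica free entropy of
\cite{KMSSZ}, and the threshold called $\alpha_c$ there is the rate at which
$E_*$ jumps. When the minimizer is unique, it is the error of optimal
inference with a homogeneous matrix. This interpretation, proved under
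conditions on $P_0$ in \cite{RP,BMDK}, is not used below.

\begin{theorem}
For the matrices of Sec.~\ref{sec:results} the following hold.
\begin{enumerate}
\item[(a)] Let $P=P_0$ and $\alpha>\rho_0$. For every large enough $w$ there
is a constant $C$ such that
\begin{equation}
\limsup_{t\to\infty}\,\max_pE_p^t\le C\Delta\qquad\text{for all }\Delta\ge0 .
\end{equation}
In particular the error tends to zero for noiseless measurements.

\item[(b)] The conclusion of (a) also holds, for $\alpha>\rho_0$, with any
model $P=(1-\rho)\delta_0+\rho\,\mathcal N(0,\sigma^2)$, where $0<\rho<1$ and
$\sigma>0$, provided that $\E[\,|s|^{-b};s\ne0]<\infty$ for some $b>0$.

\item[(c)] Let $P=P_0$, $\alpha>0$ and $\Delta>0$. Then
\begin{equation}
\limsup_{w\to\infty}\,\lim_{t\to\infty}\,\max_pE_p^t\le E_* .
\end{equation}
\end{enumerate}
\end{theorem}

The condition in (b) holds if the non-zero components have a bounded density
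or stay away from zero. It covers the $0,\pm1$ signals tested in
\cite{KMSSZ}.

\section{Why seeding reaches the threshold}

\subsection{Exact reconstruction in the Bayes-optimal case}
\label{sec:noiseless}

The idea is as follows. Let $\Delta=0$, and suppose that the blocks before $k$
have zero error. Then
\[
m_k=\frac{\beta}{E_k}+\frac{\beta\theta}{\theta E_k+E_{k+1}}
+\frac{\beta\theta^2}{\theta^2E_k+\theta E_{k+1}+E_{k+2}}+\cdots
\]
The errors are bounded, so this sum is at least of order
$1+\frac12+\dots+\frac1w$, which is large. For large $m_k$ the next error is
at most about $\rho_0/m_k$. By the first term alone, this is at most
$(\rho_0/\beta)E_k$. Hence the error of block $k$ also goes to zero. The next
two lemmas make this precise.

\begin{lemma}
\label{lem:mmse}
$\limsup_{m\to\infty}m\,\mmse(m)\le\rho_0$.
\end{lemma}

\begin{proof}
Let $\tau=m^{-1/2}$ and $R=s+\tau z$. Estimate $s$ by $R$ if
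$|R|>\lambda\tau$, and by $0$ otherwise. The error divided by $\tau$ is at
most $|z|+\lambda$ in absolute value. It tends to $z$ as $\tau\to0$ when
$s\ne0$, and equals $z\mathbf 1_{|z|>\lambda}$ when $s=0$. By dominated
convergence the upper limit is at most $\rho_0+\E[z^2;|z|>\lambda]$. Let
$\lambda\to\infty$.
\end{proof}

\begin{lemma}
\label{lem:chain}
Let $0<V_p^t\le B$ be any numbers, and define $m_p^t$ by (\ref{m}). Suppose
that, for some $d<\beta$ and some $m_0$,
\begin{equation}
V_p^{t+1}\le d/m_p^t\qquad\text{whenever } m_p^t\ge m_0 .
\label{hyp}
\end{equation}
If $\beta\log w\ge2Bm_0$, then
$\limsup_tV_p^t\le K:=w\Delta\,(1-d/\beta)^{-L}$ for every $p$.
\end{lemma}

\begin{proof}
We may assume $K<B$. Put $S_k^t=w\Delta+V_1^t+\dots+V_k^t$ and
$S_k=\limsup_tS_k^t$. It suffices to show that
$S_k\le w\Delta(1-d/\beta)^{-k}$ for $0\le k\le L$. This holds for $k=0$;
assume it for $k-1$. By (\ref{J}) and (\ref{m}),
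\begin{equation}
m_k^t\ge\sum_{q=k}^L\frac{\alpha_q\theta^{\,q-k}}{S_q^t}.
\label{key}
\end{equation}
For large $t$ we have $S_{k-1}^t\le B$, and so $S_q^t\le2(q-k+1)B$ for
$q\ge k$. Since $\alpha_L=\beta(1+\theta+\theta^2+\cdots)$, it follows that
\[
m_k^t\ge\frac\beta{2B}\sum_{j\ge0}\frac{\theta^j}{j+1}
=\frac{\beta\log w}{2B\theta}\ge m_0 .
\]
Thus (\ref{hyp}) applies, and the first term of (\ref{key}) gives
$V_k^{t+1}\le(d/\beta)S_k^t$. Taking upper limits, we get
$S_k\le S_{k-1}+(d/\beta)S_k$, which completes the induction.
\end{proof}

\begin{proof}[Proof of (a)]
Fix $d$ with $\rho_0<d<\alpha$, and let $B=\operatorname{var}s$. By
(\ref{Bayes}) and Lemma~\ref{lem:mmse}, condition (\ref{hyp}) holds with an
$m_0$ that depends only on $P_0$ and $d$. For large $w$ we have $\beta>d$ and
$\beta\log w\ge2Bm_0$. Apply Lemma~\ref{lem:chain}.
\end{proof}

The same argument gives a little more. First, $\rho_0$ may be replaced by the
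upper MMSE dimension $\limsup_mm\,\mmse(m)$, as in the stability theorem of
\cite{DJM}. Second, (\ref{sums}) gives $m_p^t\ge\beta/(\Delta+\max_lV_l^t)$.
For $\Delta$ so small that $K<B$, inserting this in (\ref{hyp}) improves the
constant $C$ to $d/(\beta-d)$. Finally, the geometric weights are not
essential here. The proof also works for the flat band $J_{qp}=1/w$,
$0\le q-p<w$, with $L+w-1$ measurement blocks of rate $\beta$, because
$1+\frac12+\dots+\frac1w\ge\log w$.

\subsection{Exact reconstruction with a mismatching model}
\label{sec:mismatch}

When $P\ne P_0$, the quantities $E$ and $V$ differ and the recursion need not
be monotone. Lemma~\ref{lem:chain} did not ask for monotonicity. We only have
to check that the algorithm underestimates its own error by at most a constant
factor. The following scalar facts are proved in Appendix~\ref{app:GB}.

\begin{lemma}
\label{lem:GB}
Under the assumptions of (b), write $r=\tau^2/u$. Then:
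\begin{enumerate}
\item[(i)] $\cV$ is bounded.
\item[(ii)] For every $\kappa$,
$\ \limsup_{u\to0}\sup_{r\le\kappa}\cV(u,\tau)/u\le\rho_0$.
\item[(iii)] There is a $\kappa_0$ such that
$\cE(u,\tau)\le\max(r,\kappa_0)\,\cV(u,\tau)$ for all $u,\tau>0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of (b)]
Let $\kappa=\max(1,\kappa_0,E_1^0/V_1^0)$. If $E_p^t\le\kappa V_p^t$ for all
$p$, then (\ref{m}) and (\ref{tau}) give $(\tau_p^t)^2\le\kappa/m_p^t$, and
(iii) gives $E_p^{t+1}\le\kappa V_p^{t+1}$. Both inequalities therefore hold
at all times. Fix $d\in(\rho_0,\alpha)$. Now (i) and (ii) supply the constants
$B$ and $m_0$ of Lemma~\ref{lem:chain}, independently of $w$ and $\Delta$. For
large $w$ we conclude that $\limsup_tE_p^t\le\kappa K$.
\end{proof}

\subsection{Optimal error for noisy measurements}
\label{sec:noisy}

We now prove (c). We use the fact that, for every $P_0$, the function $\mmse$
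is infinitely differentiable on $(0,\infty)$ \cite[Proposition~7]{GWSV}. Let
$B=\operatorname{var}s$ and
\begin{equation}
g(x)=\frac\beta{\Delta+x},\qquad H(x,m)=\beta\log(\Delta+x)+\Psi(m)-xm .
\end{equation}
Then $U_\beta(x)=H(x,g(x))$ and $U_\beta'(x)=g'(x)\,[\mmse(g(x))-x]$. This
derivative is negative at $0$ and non-negative at $B$, so it vanishes at every
minimizer $x_*$ of $U_\beta$ on $[0,B]$. Thus $\mmse(g(x_*))=x_*$. Since $H$
is concave in $m$, this implies
\begin{equation}
H(x_*,m)\le U_\beta(x_*)=\min U_\beta\qquad\text{for all } m .
\label{saddle}
\end{equation}
In the same way, $\mmse(\alpha/(\Delta+E_*))=E_*$.

The recursion (\ref{m}), (\ref{Bayes}) is continuous and order preserving, and
starts from its largest possible value $B$. It therefore decreases to a fixed
point $(E_p,m_p)$. Put $x_q=\sum_pJ_{qp}E_p$, $x_0=0$ and $m_{L+1}=m_L$. By
(\ref{sums}), each $m_p$ is a weighted average of the numbers $g(x_q)$. The
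geometric weights give $x_q=\theta x_{q-1}+E_q/w$ and
$m_q=\theta m_{q+1}+g(x_q)/w$ for $1\le q\le L$. Equivalently,
\begin{equation}
\begin{aligned}
(w-1)(x_q-x_{q-1})&=\mmse(m_q)-x_q=\partial_mH(x_q,m_q),\\
(w-1)(m_{q+1}-m_q)&=m_q-g(x_q)=-\partial_xH(x_q,m_q).
\end{aligned}
\label{Ham}
\end{equation}
These are Hamilton's equations with time step $1/(w-1)$.

As $\alpha/2\le\beta\le\alpha$, the trajectory stays in the rectangle
$[0,B]\times[\alpha/(2\Delta+2B),\alpha/\Delta]$. There the first and second
derivatives of $H$ are bounded uniformly in $w$, so the steps have size
$O(1/w)$. Let $H_q=H(x_q,m_{q+1})$, and expand $H_q-H_{q-1}$ around
$(x_q,m_q)$. The first-order terms cancel by (\ref{Ham}), which leaves
$O(w^{-2})$. Hence
\begin{equation}
H_k-H_j=O(L/w^2)=O(w^{-1/2})\qquad\text{for all } 0\le j,k\le L .
\label{cons}
\end{equation}

Let $x_k$ be the largest of the $x_q$, and suppose that $x_k>x_*$. We evaluate
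the energy at two blocks.
\begin{itemize}
\item The trajectory starts at $x_0=0$, so some $x_j$ lies within $O(1/w)$ of
$x_*$. By (\ref{saddle}), $H_j\le\min U_\beta+O(1/w)$.

\item At the maximum, $m_k\ge g(x_k)$ because $m_k$ is an average of the
$g(x_q)$, and $\mmse(m_k)\ge x_k$ by (\ref{Ham}). So $H(x_k,\cdot)$ is
non-decreasing on $[g(x_k),m_k]$, and $H_k\ge U_\beta(x_k)-O(1/w)$.
\end{itemize}
By (\ref{cons}), the number $X_w=\max(x_k,x_*)$ satisfies
\[
U_\beta(X_w)\le\min U_\beta+O(w^{-1/2}).
\]
This is trivially true also when $x_k\le x_*$. As $w\to\infty$, $U_\beta$
converges uniformly to $U_\alpha$. Every limit point of $X_w$ therefore
minimizes $U_\alpha$, and $\limsup_wX_w\le E_*$. Finally
$E_p=\mmse(m_p)\le\mmse(g(X_w))$ for all $p$, and the upper limit of the
right-hand side is at most $\mmse(\alpha/(\Delta+E_*))=E_*$. This proves (c).
\qed

\medskip
Part (c) also yields the information-dimension threshold of \cite{DJM}.
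Suppose that $\alpha>\limsup_m\Psi(m)/\log m$; this upper limit is the upper
R\'enyi dimension of $P_0$ \cite{WV}. Then $U_\alpha(0)\to-\infty$ as
$\Delta\to0$, whereas $U_\alpha(x)\ge\alpha\log\varepsilon-\alpha$ for
$x\ge\varepsilon$. So $E_*<\varepsilon$ for some $\Delta>0$. For large $w$ the
final error is then below $\varepsilon$ at this noise level. By monotonicity
of the recursion in $\Delta$, the same holds at all smaller levels, including
zero.

\section{Conclusion}

Seeding reaches the limit $\alpha=\rho_0$ because of two lower bounds on one
sum. The first unreconstructed block receives a signal-to-noise ratio of order
at least $\log w$, whatever the state of the later blocks. It also receives at
least $\beta$ divided by its own error. The first bound takes it out of the
metastable state, and the second drives its error to zero.

We have not tried to make the matrices practical: the sufficient width $w$ in
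Lemma~\ref{lem:chain} is exponential in $m_0$. We have also kept the
parameters of the signal model fixed, so the expectation maximization learning
of \cite{KMSSZ} is outside the theorem.

\appendix

\section{Estimates for the Gauss-Bernoulli model}
\label{app:GB}

We prove Lemma~\ref{lem:GB}. After rescaling we may take $\sigma=1$, and we
may assume $b\le1$. Positive constants $c,C$ do not depend on $u$ or $\tau$.
Inside expectations, $R=s+\tau z$. The posterior weight of the atom at zero is
\[
\pi=\pi(R)=\Big[1+A\,e^{R^2/(2u(1+u))}\Big]^{-1},\qquad
A=\frac\rho{1-\rho}\sqrt{\frac u{1+u}},
\]
and
\begin{equation}
f_a=\frac{(1-\pi)R}{1+u},\qquad
f_c=\frac{(1-\pi)u}{1+u}+\frac{\pi(1-\pi)R^2}{(1+u)^2}.
\label{fafc}
\end{equation}
Define $T>0$ by $T^2=2u(1+u)\max(1,\log A^{-1})$. For all $u$,
\begin{equation}
\pi(R)\le e^{1-R^2/T^2},\qquad R^2\pi\le T^2,\qquad 2u\le T^2\le C(1+u)^2 .
\label{T}
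\end{equation}
For small $u$ we have $\pi(T)=1/2$, and $T^2\sim u\log(1/u)$ as $u\to0$.

\medskip\noindent\textit{Proof of (i).}
By (\ref{fafc}) and (\ref{T}), $f_c\le1+T^2/(1+u)^2\le C$.

\medskip\noindent\textit{Proof of (ii).}
Let $r\le\kappa$ and $u\to0$. For $s\ne0$ we have
$1\le|s|^{-b}(|R|^b+|\tau z|^b)$. With (\ref{T}) this gives
\begin{equation}
\E[R^2\pi;\,s\ne0]\le CT^2(T^b+\tau^b)=o(u).
\label{small}
\end{equation}
Since $f_c\le u+R^2\pi$, the event $s\neq0$ contributes at most
$\rho_0u+o(u)$ to $\cV$. For $s=0$ we have
$f_c/u\le(1+\kappa z^2)\min(1,Ae^{\kappa z^2/2})$. As $A\to0$, the mean of
this bound tends to zero by dominated convergence.

\medskip\noindent\textit{Proof of (iii) for bounded $r$.}
Fix any $r_1$. We show that $\cE\le C\cV$ for $r\le r_1$, with $C$ depending
on $r_1$.

For small $u$,
$\E(1-\pi)\ge\frac12\mathbb P(|R|\ge T)\ge\frac14\mathbb P(|s|\ge T)\ge c$, so
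$\cV\ge cu$. Also $|f_a-s|\le\tau|z|$ if $s=0$, and
$|f_a-s|\le\tau|z|+u|R|+\pi|R|$ always. By (\ref{small}), $\cE\le Cu$.

For $u$ bounded away from zero, $1-\pi\ge A/(1+A)\ge c$, so $\cV\ge c$. The
bound $|f_a|\le|R|/(1+u)$ gives $\cE\le C$.

\medskip\noindent\textit{Proof of (iii) for large $r$.}
It remains to find an $r_1$ such that $\cE\le r\cV$ for $r\ge r_1$. Gaussian
integration by parts gives
$r\cV=\tau^2\,\E\,\partial_Rf_a=\E[(R-s)(f_a-s)]$. Hence
$\cE-r\cV=\E[(s-f_a)(R-f_a)]$, and by (\ref{fafc})
\begin{equation}
D:=(1+u)(\cE-r\cV)
=u\,\E s^2+\E[sR\pi]-\frac{\E[R^2(1-\pi)(u+\pi)]}{1+u}.
\label{D}
\end{equation}
On any range $u\ge u_0>0$, the first two terms are at most $Cu$ by (\ref{T}),
and the subtracted term is at least $c\tau^2=cru$. So $D\le0$ there for large
$r$. It is now enough to find a $u_0$ such that $D\le0$ whenever $u\le u_0$
and $r\ge60/b$.

For $u\le1$, the bound $\E[R^2(1-\pi)]\ge\E s^2+\tau^2-T^2$ turns (\ref{D})
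into
\begin{equation}
D\le CuT^2+\E[sR\pi]-\tfrac12u\tau^2-\tfrac12\E[R^2\pi(1-\pi)] .
\label{D2}
\end{equation}
We estimate the two expectations. Let $\varphi$ be the density of $\tau z$.
For $s,R>0$,
\[
s\,[\varphi(R-s)-\varphi(R+s)]
\le C\,\frac R\tau\Big(\frac{\tau+R}{s}\Big)^b .
\]
Indeed, if $s\le2R$ the bracket is at most $1/\tau$, and $s\le2R(2R/s)^b$. If
$s>2R$ the bracket equals $\varphi(R-s)(1-e^{-2Rs/\tau^2})$, so the left side
is at most $2(R/\tau)(s/\tau)^2e^{-s^2/8\tau^2}\le C(R/\tau)(\tau/s)^b$.
Multiply by $R\pi(R)$ and integrate over $R>0$, using (\ref{T}). The left side
becomes the mean of $sR\pi$ given $s$, which is an even function of $s$.
Averaging over $s$ gives
\[
\E[sR\pi]\le C\,T^3(\tau+T)^b/\tau .
\]
For the other expectation, keep only $s=0$ and $T\le R\le T+u/T$. For small
$u$, on this interval $\pi(1-\pi)\ge c$ and $R\le2T$. Hence
$\varphi(R)\ge c\,\tau^{-1}e^{-2T^2/\tau^2}\ge c\,\tau^{-1}u^{3/r}$, and for
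$r\ge60/b$
\[
\E[R^2\pi(1-\pi)]\ge c\,u^{1+b/20}\,T/\tau .
\]
Substituting in (\ref{D2}), we obtain
\[
D\le CuT^2+C\,\frac{T^3(\tau+T)^b}\tau
-\frac{u\tau^2}2-c\,\frac{u^{1+b/20}\,T}\tau .
\]
If $\tau\le u^{1/10}$, the ratio of the positive terms to the last term is
$O(u^{b/20}\log(1/u))$. If $\tau\ge u^{1/10}$, the positive terms are
$O(u^{7/5}\log^{3/2}(1/u))$, while $u\tau^2\ge u^{6/5}$. In both cases
$D\le0$ for all $u$ below a constant $u_0$ that does not depend on $r$. \qed

\section{From density evolution to the algorithm}
\label{app:SE}

We use the following case of Theorem~1 of \cite{CHV}, a form of the state
evolution theorem of \cite{BM,JM}.

\begin{quote}
Let $\mathbf F$ be a Gaussian block matrix with blocks of size
$\beta n\times n$ and variances $J_{qp}/n$, where $J$ is fixed, its columns
sum to one, and its rows are non-zero. Run (\ref{BP}) with each average
$n^{-1}\sum_{i\in p}v_i^t$ replaced by the number $V_p^t$. Suppose that
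$f_a(u,\cdot)$ is Lipschitz for each $u$. Then, for every $t$ and $p$, the
empirical law of $(s_i,R_i^t)$ in block $p$ converges almost surely, together
with its second moments, to the law of $(s,s+\tau_p^tz)$.
\end{quote}

In the notation of \cite{CHV}, the matrix is $\mathbf F/\sqrt\beta$, the input
function is $f_a$, and the output function is
$\sqrt\beta\,(y-\omega)/(\Delta+\tilde V_q)$, where $\omega$ is $\sqrt\beta$
times their variable $p$. Our matrices have the required form, by
(\ref{sums}), once the last measurement block is split into $w$ equal parts.
This gives (\ref{SE}) for the iteration with precomputed variances.

To pass to (\ref{BP}) itself, assume that $f_c$ is bounded in $R$, locally
uniformly in $u$, and compare the two iterations by induction on $t$. Suppose
that the block averages of the $v_i$ converge to their density evolution
values up to time $t$. Suppose also that the two versions of $\mathbf a^t$,
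and of $\boldsymbol\omega^{t-1}$, differ by $o(\sqrt n)$ in norm. Almost
surely $\|\mathbf F\|=O(1)$ and all the vectors have norm $O(\sqrt n)$, and
all denominators have positive limits. Hence the two versions of
$\boldsymbol\omega^t$, and of $\mathbf R^t$, differ by $o(\sqrt n)$. The
empirical law of $(s_i,R_i^t)$ thus has the same limit in both. The functions
$f_a$ and $f_c$ are jointly continuous. Locally uniformly in $u$, the first is
Lipschitz in $R$ and the second is bounded. Therefore the two versions of
$\mathbf a^{t+1}$ differ by $o(\sqrt n)$, and the block averages of
$v_i^{t+1}$ converge to $V_p^{t+1}$. This completes the induction and proves
(\ref{SE}).

\end{document}
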